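\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Silent neurons and the inhibition threshold of symmetric pulses\\ in spiking neuron networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of quadratic integrate-and-fire or $\theta$-neurons are often coupled through smooth unimodal pulses that are symmetric about the spike. Mean-field studies with Lorentzian heterogeneity indicate that such pulses, when narrow, generate collective oscillations only under very strong inhibition. Here I determine how much inhibition is needed in the mean-field limit with instantaneous global coupling.
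For Lorentzian heterogeneity and Rectified-Poisson pulses of sharpness $r$, the firing rate equations have a periodic orbit for some drive and some nonzero heterogeneity if and only if the inhibition exceeds $(1+r)^2/(1-r)$. Otherwise every solution converges.
For any bounded input density, an oscillatory instability of the asynchronous state requires silent neurons whose resting potentials lie on the flank of the pulse. This makes the threshold sensitive to the tails of the density.
Minimized over all symmetric unimodal pulses of circular variance at most $\eps$, the inhibition needed for this instability is, as $\eps\to0$, of order $\eps^{-1/\max(2,\alpha-1)}$ for Student densities with tail exponent $\alpha\ge2$, asymptotic to $(128\log(1/\eps))^{1/4}$ for the standard Gaussian, and zero for the uniform density.
Rectified-Poisson pulses attain the Gaussian bound, and periodic solutions exist at that strength. I do not determine their stability.
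\end{abstract}

\section{Introduction}
Exact mean-field descriptions of quadratic integrate-and-fire (QIF) neurons, and of the equivalent $\theta$-neurons, allow one to trace a collective rhythm back to the properties of individual synapses \citep{OA,LBS,MPR}. One such property is the shape of the pulse that a neuron emits when it spikes.

\citet{Pietras} studied its role for instantaneous coupling and Lorentzian inputs. He showed that a Hopf bifurcation requires the mean pulse activity to depend on the mean voltage, and that pulses of finite width supply this dependence. His bifurcation diagrams also reveal a contrast between skewed and symmetric pulses. Skewed pulses synchronize easily. Symmetric pulses need inhibition, and the amount grows quickly as they become narrow.

\subsection{The threshold problem of symmetric pulses}
How far can this weakness of symmetric pulses be overcome? There are three ways to try. One can look for oscillations that a local bifurcation analysis does not see. One can choose a better symmetric pulse. Or one can replace the Lorentzian, which is used because it is solvable, by another distribution of inputs.

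I show that the first gains nothing for the Rectified-Poisson pulses of \citet{Pietras}, and that the second still leaves a threshold that diverges as a power of the width. The third changes the answer: for Gaussian inputs the power law becomes the fourth root of a logarithm, and no symmetric pulse does better.

\subsection{Synopsis \& outline}
Section~\ref{sec:model} introduces the model. Section~\ref{sec:lor} gives two exact thresholds for Lorentzian inputs, the first of which covers oscillations of any amplitude. Section~\ref{sec:silent} identifies the mechanism of the instability for general inputs. Firing neurons that resonate with the rhythm damp it, and silent neurons drive it. Section~\ref{sec:tails} contains the main result, a lower bound over all symmetric pulses together with matching examples. Earlier work and the limits of the results are discussed in Section~\ref{sec:disc}. The longer proofs are in Appendices~\ref{app:global}--\ref{app:hopf}.

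\section{Symmetric pulses in spiking neuron networks}\label{sec:model}

\subsection{Pulses and their spread}
I measure time in units of the membrane time constant and consider
\begin{equation}\label{eq:qif}
\dot v_j=v_j^2+I_0+\xi_j+JP(t),\qquad P(t)=\frac1N\sum_{k=1}^Np(v_k),
\end{equation}
with reset from $+\infty$ to $-\infty$. The quenched inputs $\xi_j$ have a bounded density $g$. The phase is $\theta=2\arctan v$, and the spike occurs at $\theta=\pi$.

Throughout, a \emph{symmetric pulse} is an even function $p(v)$ that is nondecreasing in $|v|$ and vanishes at $v=0$. As a function on the $\theta$-circle it is $C^2$ and has mean one. I write $dp=p'(b)\,db$ for $b>0$. The \emph{spread} of the pulse is its circular variance,
\[
\eps(p)=\frac1{2\pi}\int_0^{2\pi}(1+\cos\theta)\,p\,d\theta .
\]
It tends to zero exactly when the pulse approaches a $\delta$-spike. The Rectified-Poisson (RP) pulse of sharpness $r\in(-1,1)$ \citep{Gallego,Pietras} is
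\begin{equation}\label{eq:rp}
p(v)=\frac{(1+L)v^2}{L^2+v^2},\qquad L=\frac{1+r}{1-r},\qquad \eps=\frac1{1+L}=\frac{1-r}2 .
\end{equation}

\subsection{Mean-field dynamics}
In the limit $N\to\infty$, I use the Ott--Antonsen, or Lorentzian, description \citep{OA,MPR}, which applies to any $g$. The voltages of the neurons with input $\xi$ follow a Cauchy law with center $y$ and half-width $x\ge0$. With $z=y+ix$,
\begin{equation}\label{eq:mf}
\partial_tz=z^2+I_0+\xi+JP(t),\qquad P(t)=\int\cP\big(z(t,\xi)\big)\,g(\xi)\,d\xi .
\end{equation}
Here $\cP$ is the Poisson integral of $p$. Writing $p(v)=\int\mathbf 1_{|v|>b}\,dp$ gives
\begin{equation}\label{eq:poisson}
\cP(x,y)=\frac1\pi\int_0^\infty\arccot\frac{b^2-x^2-y^2}{2bx}\,dp ,
\end{equation}
where $\arccot$ takes values in $(0,\pi)$.

In an \emph{asynchronous state}, $P$ is constant. Put $m=I_0+JP$. The total input $\eta=m+\xi$ then has density $f(\eta)=g(\eta-m)$. Neurons with $\eta>0$ fire and have $z=i\sqrt\eta$. Neurons with $\eta=-b^2<0$ are silent and rest at $z=-b$. For given $J$, every $m\in\mathbb R$ occurs for exactly one $I_0$, so I use $m$ as the parameter. The state has an \emph{oscillatory instability} if its linearization has an eigenvalue $\lambda$ with $\re\lambda>0$ and $\im\lambda\neq0$.

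\section{Exact thresholds for Lorentzian heterogeneity}\label{sec:lor}
If $g$ is a Lorentzian of half-width $\gamma>0$, the firing rate $R=x/\pi$ and the mean voltage $V=y$ obey the RV dynamics \citep{MPR,Pietras}
\begin{equation}\label{eq:rv}
\dot x=\gamma+2xy,\qquad \dot y=y^2-x^2+I_0+J\cP(x,y),\qquad x>0 .
\end{equation}

\begin{theorem}\label{thm:global}
Let $p$ be a symmetric pulse, and suppose that
\begin{equation}\label{eq:cond}
4v+Jp'(v)\ge0\quad\text{for all }v>0 .
\end{equation}
Then, for all $\gamma>0$ and $I_0\in\mathbb R$, every solution of \eqref{eq:rv} converges to a fixed point. This holds in particular for all $J\ge0$.

For RP pulses the condition is sharp. System \eqref{eq:rv} has a nonconstant periodic orbit for some $\gamma>0$ and $I_0$ if and only if
\[
J<-\frac{(1+r)^2}{1-r}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:global}, shows that each swing of the firing rate is strictly smaller than the one before. For the pulse with $r=0.95$ used by \citet{Pietras}, no drive and no degree of heterogeneity produces a rhythm unless $J<-76.05$.

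Other symmetric pulses escape condition \eqref{eq:cond} by having steep flanks. The next result limits what this can achieve. It concerns pulses confined to a window around the spike, as in the canonical model of \citet[Theorem~1]{Pietras}.

\begin{theorem}\label{thm:window}
Fix $w\in(0,\pi)$. Consider all symmetric pulses that vanish for $|\theta-\pi|\ge w$, all $\gamma>0$ and all $I_0$. The infimum of the values $|J|$ for which a fixed point of \eqref{eq:rv} has an oscillatory instability equals
\[
\frac{8}{3\sqrt3}\,w\cot^2\frac w2 .
\]
\end{theorem}

The infimum is approached by smoothed square pulses and behaves like $32/(3\sqrt3\,w)$ for small $w$; see Appendix~\ref{app:window}. Neither threshold can be lowered by making the Lorentzian narrow.

\section{Oscillatory instability through silent neurons}\label{sec:silent}
I now return to a general density $g$ and add a small input $e^{\lambda t}$, $\re\lambda>0$, to an asynchronous state.

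For firing neurons the linearization of \eqref{eq:mf} is
\[
\delta\dot x=2\sqrt\eta\,\delta y,\qquad \delta\dot y=-2\sqrt\eta\,\delta x+e^{\lambda t},
\]
so that $\delta x=2\sqrt\eta\,e^{\lambda t}/(\lambda^2+4\eta)$. Symmetry gives $\cP_y=0$ at $y=0$, and \eqref{eq:poisson} gives
\begin{equation}\label{eq:q}
\cP_x(\sqrt\eta,0)=q(\eta):=\frac2\pi\int_0^\infty\frac{b\,dp}{b^2+\eta}.
\end{equation}
A silent neuron at $v=-b$ responds with $\delta v=e^{\lambda t}/(\lambda+2b)$, and its pulse changes by $-p'(b)\,\delta v$. The eigenvalues with $\re\lambda>0$ are therefore the roots of $J\chi(\lambda)=1$, where
\begin{equation}\label{eq:chi}
\chi(\lambda)=\int_0^\infty\frac{2\sqrt\eta\,q(\eta)f(\eta)}{\lambda^2+4\eta}\,d\eta-\int_0^\infty\frac{2b\,f(-b^2)}{\lambda+2b}\,dp .
\end{equation}
The two terms combine into one.

\begin{theorem}\label{thm:silent}
Let $p$ be a symmetric pulse, $g$ a bounded density and $m\in\mathbb R$. For $\re\lambda>0$,
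\begin{equation}\label{eq:rho}
\chi(\lambda)=\int_0^\infty\frac{\rho(\eta)\,d\eta}{\eta+\lambda^2/4},\qquad
\rho(\eta)=\frac{\sqrt\eta}\pi\int_0^\infty\frac{b\,\big[f(\eta)-f(-b^2)\big]}{b^2+\eta}\,dp .
\end{equation}
The asynchronous state with parameter $m$ has an oscillatory instability for some $J\in\mathbb R$ if and only if $\rho$ takes both signs on sets of positive measure. In particular, it is necessary that
\begin{equation}\label{eq:leak}
\int_0^\infty f(-b^2)\,dp>0 .
\end{equation}
If $m>0$, and $g$ is continuous, vanishes at infinity and has its unique maximum at $0$, then \eqref{eq:leak} is also sufficient.
\end{theorem}

\begin{proof}
For $\re\lambda>0$ and $b>0$,
\[
\frac2{\lambda+2b}=\frac1\pi\int_0^\infty\frac{\sqrt\eta\,d\eta}{(\eta+b^2)(\eta+\lambda^2/4)} .
\]
Inserting this in \eqref{eq:chi} gives \eqref{eq:rho}.

Put $\zeta=-\lambda^2/4$. Up to complex conjugation, an oscillatory instability is a root with $\im\zeta>0$. In that half-plane, $\im\chi$ is $\pi$ times the Poisson integral of $\rho$. If $\rho$ has one sign, then either $\chi\equiv0$ or $\im\chi$ never vanishes, and there is no such root. If $\rho$ takes both signs, so does $\im\chi$. Its zero set then separates the half-plane and is uncountable. Since $\chi$ has only countably many zeros, it is real and nonzero at some point, and $J=1/\chi$ gives a root.

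If \eqref{eq:leak} fails, then $\rho\ge0$. Under the last assumptions of the theorem, $\rho$ is continuous and $\rho(m)>0$. Moreover $\sqrt\eta\,\rho(\eta)\to-\pi^{-1}\int b f(-b^2)\,dp$ as $\eta\to\infty$, because $\int b\,dp<\infty$ for a $C^2$ pulse. This limit is negative when \eqref{eq:leak} holds.
\end{proof}

Condition \eqref{eq:leak} says that some neurons which never spike rest on the flank of the pulse. Without them there is no oscillatory instability, whatever the width of the pulse and the sign or strength of the coupling.

For smooth $g$, \eqref{eq:rho} also gives $\im\chi(2i\sqrt E)=-\pi\rho(E)$. An instability can thus set in at angular frequency $2\sqrt E$ only if $\rho(E)=0$, that is,
\begin{equation}\label{eq:balance}
f(E)\int_0^\infty\frac{b\,dp}{b^2+E}=\int_0^\infty\frac{b\,f(-b^2)}{b^2+E}\,dp .
\end{equation}
I call such an $E>0$ a \emph{balance point}. Neurons with input $E$ fire at exactly the frequency of the rhythm. Their density has to equal a weighted mean of the density of silent neurons.

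\section{The tail of the heterogeneity sets the threshold}\label{sec:tails}
A narrow pulse puts little weight on typical resting potentials, so the weighted mean in \eqref{eq:balance} is small. Inhibition then has to raise the collective frequency until few neurons resonate with it. How much inhibition this takes depends on the tail of $g$.

Let $J_c(p,g)$ be the infimum of $|J|$ over all $J<0$ for which some asynchronous state, at some drive $I_0$, has an oscillatory instability. Define
\[
J_*(\eps,g)=\inf\big\{J_c(p,g):\ p\text{ a symmetric pulse with }\eps(p)\le\eps\big\}.
\]
I write $A\asymp B$ if $A/B$ stays between two positive constants that depend only on $g$.

\begin{theorem}\label{thm:tails}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] For the Student density $g(\xi)\propto(1+\xi^2)^{-\alpha/2}$ with $\alpha\ge2$,
\[
J_*(\eps,g)\asymp\eps^{-1/\max(2,\alpha-1)}.
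\]
RP pulses attain this order when $\alpha\ge3$.
\item[(b)] For the standard Gaussian density,
\[
J_*(\eps,g)=(1+o(1))\,\big(128\log(1/\eps)\big)^{1/4}.
\]
RP pulses attain this bound, including the constant.
\item[(c)] For the uniform density on $[-1,1]$, $J_*(\eps,g)=0$. In fact $J_c(p,g)=0$ for every RP pulse.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tails}. The Lorentzian is the case $\alpha=2$. There the best pulses need inhibition of order $\eps^{-1/2}$, and RP pulses need $2/\eps+O(1)$ (Remark~\ref{rem:unit}).

The next result shows that the lower thresholds of RP pulses belong to actual oscillations of the nonlinear equations.

\begin{theorem}\label{thm:hopf}
Let $p$ be an RP pulse of spread $\eps$, and let $g$ be the standard Gaussian or a Student density with $\alpha>2$.
\begin{enumerate}
\item[(a)] For all small $\eps$ there are $I_0$ and $J<0$ such that \eqref{eq:mf} has a periodic solution with nonconstant $P(t)$. One can take $|J|\le(1+o(1))(128\log(1/\eps))^{1/4}$ in the Gaussian case and $|J|=O(\eps^{-1/(\alpha-1)})$ in the Student case.
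\item[(b)] Fix the pulse, and replace $g(\xi)$ by $g(\xi/\sigma)/\sigma$. For all small $\sigma$ there are such solutions, at couplings $J<0$ that tend to zero as $\sigma\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hopf}. By Theorem~\ref{thm:global}, part (b) fails for the Lorentzian. It is thus exactly the borderline member of the Student family, and even the limit of weak heterogeneity depends on the distribution.

\section{Discussion}\label{sec:disc}

\subsection{Previous approaches}
Oscillations of inhibitory $\theta$-neurons with broad symmetric pulses were found by \citet{LBS} and analyzed further by \citet{JHM}. \citet{Pietras} followed them to narrow pulses and showed that RP pulses admit no Hopf bifurcation under excitation. These studies assume Lorentzian inputs and combine local analysis with numerical continuation. Theorem~\ref{thm:global} adds a global statement with an exact threshold. Its proof adapts the classical comparison of an orbit with its mirror image, familiar from Li\'enard equations. The underlying reversibility of identical $\theta$-neurons is discussed by \citet{Laing}.

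Non-Lorentzian inputs have been treated by finite-dimensional reductions \citep{KKN,PP,Gast}. \citet{LCT} found that the Lorentzian is atypical for active rotators. For QIF neurons, \citet{PM} reported that different distributions typically give similar dynamics, with an exception in the presence of gap junctions. Theorem~\ref{thm:tails} exhibits a difference without gap junctions, in which the ratio of the thresholds is unbounded.

Characteristic equations for heterogeneous QIF networks appear in \citet{HM}. Damping by resonant oscillators is the Landau damping of \citet{SMM}, and the winding argument in Appendix~\ref{app:tails} is that of \citet{Penrose}. To my knowledge, the representation \eqref{eq:rho} and the bounds over all symmetric pulses are new.

\subsection{Scope of the results}
The derivation of the canonical pulse-coupled model assumes that neurons at rest do not transmit \citep{Izhikevich,Pietras}. If this is required of every silent neuron in the population, then \eqref{eq:leak} fails. The Hopf bifurcations reported for symmetric pulses therefore rely on graded transmission by neurons that do not spike. With Lorentzian inputs such neurons are always present, because their resting potentials fill the whole negative axis.

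Three restrictions should be kept in mind. First, the lower bounds in Theorems~\ref{thm:window} and~\ref{thm:tails}, and the criterion in Theorem~\ref{thm:silent}, concern instabilities of asynchronous states. They do not exclude coexisting oscillations of finite amplitude. Second, Theorem~\ref{thm:hopf} proves existence but not stability. Third, all results are for $N=\infty$, and I give no lower bound on growth rates. The optimal Gaussian example has a silent fraction of only $\eps^{1+o(1)}$, so observing it may take large networks and long times.

\section{Conclusions \& Outlook}
For Lorentzian inputs, narrow symmetric pulses do need strong inhibition to start a rhythm from the asynchronous state, and the amount can be given exactly. The rapid growth of this threshold is due to the heavy tail, which supplies resonant neurons at every frequency. Lighter tails lower it to a smaller power, to the fourth root of a logarithm, or to zero. It remains open what replaces the balance \eqref{eq:balance} under Gaussian noise, where neurons no longer divide into firing and silent ones.

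\appendix
\section*{Appendix}
For inhibitory coupling I write $K=-J>0$.

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

\emph{Step 1: Solutions stay in a compact set.}
Equation \eqref{eq:rv} reads $\dot z=z^2+h(t)+i\gamma$, where $h=I_0+J\cP$ is real and bounded. The substitution $z=-\dot\psi/\psi$ gives $\ddot\psi=-(h+i\gamma)\psi$ and
\begin{equation}\label{eq:weyl}
\frac d{dt}\big(|\psi|^2\im z\big)=\gamma|\psi|^2 .
\end{equation}
So each time-one map is a M\"obius map that sends the closed upper half-plane, including $\infty$, into the open one. These maps depend continuously on $h$ in the weak-$*$ topology of a ball in $L^\infty[0,1]$, and the ball is compact. Hence $z(t)$ stays in a compact subset of $\{x>0\}$ for $t\ge1$.

\medskip
\emph{Step 2: A friction inequality.}
Let $k_x(s)=x/[\pi(x^2+s^2)]$. Since $p'$ is odd and $\int_0^\infty b\,[k_x(y-b)-k_x(y+b)]\,db=y$,
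\[
4y+J\cP_y=\int_0^\infty\big(4b+Jp'(b)\big)\big[k_x(y-b)-k_x(y+b)\big]\,db .
\]
By \eqref{eq:cond}, this is strictly positive for $y>0$. Put $u=\log x$, $c=\gamma/(2x)$ and $Y=y+c$. Then
\[
\dot u=2Y,\qquad \dot Y=\Phi(u,Y):=(Y-c)^2-2cY-x^2+I_0+J\cP(x,Y-c).
\]
Because $\cP$ is even in $y$, for $Y>0$ one has
\begin{equation}\label{eq:friction}
\Phi(u,-Y)-\Phi(u,Y)=\int_{|Y-c|}^{Y+c}\big(4y+J\cP_y(x,y)\big)\,dy>0 .
\end{equation}

\medskip
\emph{Step 3: Successive swings shrink.}
Along a nonconstant solution, each zero of $Y$ has $\dot Y\ne0$ and is a strict extremum of $u$. Call the motion between consecutive extrema a swing. On a swing, $Y^2$ is a function of $u$ with $d(Y^2)/du=\Phi(u,Y)$, and it has simple zeros at both ends.

Consider a minimum $u_0$ between two swings. Let $B(u)$ and $A(u)$ be the values of $Y^2$ before and after it. On their common range,
\[
(B-A)'=\big[\Phi(u,-\sqrt B)-\Phi(u,\sqrt B)\big]+\kappa(u)(B-A),\qquad |\kappa|\le\frac C{\sqrt A+\sqrt B}.
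\]
The coefficient $\kappa$ is integrable, the bracket is positive in the interior by \eqref{eq:friction}, and $B-A$ vanishes at $u_0$. Variation of constants gives $B>A$ for $u>u_0$, up to and including the end of the common range. So $A$ vanishes first. The same argument, with $u$ decreasing, applies at a maximum. Each swing thus covers a proper subinterval of the previous one, at lower speed.

\medskip
\emph{Step 4: Convergence.}
If there are finitely many extrema, $u$ is eventually monotone and converges. Otherwise the swings cover nested intervals. Suppose that their intersection has positive length. On it, the functions $Y^2$ of successive swings decrease to a Lipschitz function $A_\infty$. Passing to the limit along rising and along falling swings gives
\[
A_\infty'=\Phi(u,\sqrt{A_\infty})=\Phi(u,-\sqrt{A_\infty}).
\]
By \eqref{eq:friction}, $A_\infty=0$, so $\Phi(u,0)$ vanishes on an interval. This is impossible, since $\Phi(\cdot,0)$ is analytic and tends to $-\infty$ as $u\to\infty$.

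Hence $u$ converges in every case. As $\dot Y$ is bounded, $Y\to0$, and the solution converges to a fixed point.

\medskip
\emph{Step 5: RP pulses.}
Here $\sup_{v>0}p'(v)/v=2(1+L)/L^2$, so \eqref{eq:cond} means $J\ge-2L^2/(1+L)=-(1+r)^2/(1-r)$.

At a fixed point of \eqref{eq:rv} one has $y=-\gamma/(2x)$, and the Jacobian satisfies
\begin{equation}\label{eq:trdet}
\operatorname{tr}=4y-K\cP_y,\qquad \det=4x^2+4y^2+2K(x\cP_x-y\cP_y).
\end{equation}
For the RP pulse,
\[
\cP=(1+L)\Big[1-\frac{L(L+x)}{(L+x)^2+y^2}\Big],\qquad
\operatorname{tr}=2y\Big[2-\frac{KL(1+L)(L+x)}{\big((L+x)^2+y^2\big)^2}\Big].
\]
If $K>2L^2/(1+L)$, there is $x_0>0$ with $KL(1+L)=2(L+x_0)^3$. For small $\gamma$, the trace has a simple zero near $x_0$ along the curve of fixed points. There the determinant is close to $4x_0^2+2Kx_0\,q(x_0^2)>0$, so $I_0$ is a regular parameter along the curve. The Hopf bifurcation theorem gives periodic orbits. \qed

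\begin{remark}\label{rem:unit}
For $\gamma=1$ and $(x,y)=(1,-1/2)$, the trace vanishes at $K=2L+O(1)$, with positive determinant. The threshold of RP pulses at $\gamma=1$ is therefore $2/\eps+O(1)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}
The measure $dp$ is supported in $b\ge b_0=\cot(w/2)$. Every point with $x>0>y$ is a fixed point for $\gamma=-2xy$ and a suitable $I_0$, and then $m=x^2-y^2$.

For $J\ge0$ the trace is negative. At a given point, the trace and the determinant in \eqref{eq:trdet} are affine in $K$, with $\operatorname{tr}<0<\det$ at $K=0$. An oscillatory instability thus implies $\operatorname{tr}=0<\det$ at some smaller $K$. Conversely, if $\operatorname{tr}=0<\det$, a slight increase of $K$ gives an oscillatory instability. It suffices to minimize $K$ subject to $\operatorname{tr}=0<\det$.

Put $N_b=(b^2+m)^2+\gamma^2$. Differentiating \eqref{eq:poisson} gives
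\[
\cP_y=\frac1\pi\int\frac{4bxy}{N_b}\,dp,\qquad \cP_x=\frac1\pi\int\frac{2b(b^2+m)}{N_b}\,dp .
\]
The trace vanishes exactly when $d\nu=Kbx\,dp/(\pi N_b)$ is a probability measure. In that case $\det=4(B+2m)$, where $B=\int b^2d\nu\ge b_0^2$.

The pulse has mean one, that is, $\frac2\pi\int\arccot b\,dp=1$. The function $b\arccot b$ is increasing, and $N_b/b^2$ is convex in $b^2$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
K=\frac2x\int (b\arccot b)\,\frac{N_b}{b^2}\,d\nu\ \ge\ (b_0\arccot b_0)\,\frac{2\,[(B+m)^2+\gamma^2]}{xB}.
\end{equation}
Write $x=\sqrt B\,X$ and $m=B\mu$, so that $\det>0$ means $\mu>-1/2$. Since $\gamma^2=4x^2(x^2-m)$, the last fraction equals $\sqrt B\,H$ with
\[
H=\frac2X\big[(1+\mu-2X^2)^2+4X^2\big].
\]
If $X\ge1/2$, then $H\ge8X\ge4$. If $X<1/2$, then $H>2(\tfrac12+2X^2)^2/X\ge16/(3\sqrt3)$, with equality in the last step at $X^2=1/12$. Hence
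\[
K>\frac{16}{3\sqrt3}\,b_0^2\arccot b_0=\frac8{3\sqrt3}\,w\cot^2\frac w2 .
\]
For sharpness, take $x^2=b_0^2/12$ and $m$ slightly above $-b_0^2/2$. Let $dp$ concentrate at $b_0$, and choose $K$ so that the trace vanishes. Then $\det>0$, $B\to b_0^2$, and \eqref{eq:jensen} becomes an equality in the limit. Finally let $m\downarrow-b_0^2/2$. \qed

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}
In Steps 1--7, $g$ is Gaussian or Student with $\alpha\ge2$, and $\eps(p)\le\eps\le1/2$. The constants $c,C>0$ depend only on $g$. I write
\[
\br m=1+|m|,\quad m_\pm=\max(\pm m,0),\quad \Lambda=\log(1/\eps),\quad a(\eta)=\sqrt\eta\,q(\eta),\quad d=E-m .
\]
Thus $f(E)=g(d)$ and $f(-b^2)=g(b^2+m)$. Let $S(E)$ denote the right-hand side of \eqref{eq:balance}. Then $\rho(E)$ has the sign of $\frac\pi2q(E)g(d)-S(E)$.

\medskip
\emph{Step 1: Estimates on the pulse.}
With $\vartheta=2\arccot b$, the mean and the spread are $\frac1\pi\int\vartheta\,dp=1$ and $\frac1\pi\int(\vartheta-\sin\vartheta)\,dp=\eps(p)$. Since $\vartheta-\sin\vartheta\ge c(1+b)^{-3}$, every function $\phi\ge0$ satisfies
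\begin{equation}\label{eq:P1}
\int\phi\,dp\le C\eps\,\sup_b\,(1+b)^3\phi(b),\qquad\text{and also}\qquad\int_1^\infty\frac{dp}b\le C .
\end{equation}
The measure $d\nu=\frac2\pi\frac b{1+b^2}dp$ has mass $q(1)=1-\eps(p)$, and $\int(1+b^2)^{-1}d\nu\le C\eps$. By Jensen's inequality,
\begin{equation}\label{eq:P2}
q(E)\ge\int\frac{d\nu}{1+E/(1+b^2)}\ge\frac c{1+\eps E}.
\end{equation}
Also $-q\le\eta q'\le0$. Splitting \eqref{eq:q} at $b=1$ for the second bound below, one finds
\begin{equation}\label{eq:P3}
a\le\sqrt\eta\ \text{ for }\eta\ge1,\qquad a\le C(\eps+\sqrt\eta),\qquad |\eta a'|\le a/2 .
\end{equation}

\medskip
\emph{Step 2: Reduction to balance points.}
The function $af\mathbf 1_{\eta>0}$ is integrable, and it is uniformly H\"older continuous because $q(0)<\infty$ for a $C^2$ pulse. By the Plemelj--Privalov theorem, $\chi$ extends continuously to $\re\lambda\ge0$, and it vanishes at infinity. Its boundary values are $\chi(2i\sqrt E)=-G(E)-i\pi\rho(E)$. The \emph{gain} $G=G_f+G_s$ has a firing part and a silent part,
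\[
G_f(E)=\frac12\,\mathrm{p.v.}\!\int_0^\infty\frac{a(\eta)f(\eta)}{E-\eta}\,d\eta,\qquad
G_s(E)=\int\frac{b^2f(-b^2)}{b^2+E}\,dp\ge0 .
\]
Two facts follow.

(i) \emph{If $KG<1$ at every balance point, there is no oscillatory instability at $J=-K$.} Indeed, $1+K\chi$ then avoids $(-\infty,0]$ on the positive imaginary axis, so its argument changes there by at most $\pi$. If $1+K\chi(0)\ne0$, the argument principle allows at most one zero in $\re\lambda>0$, and a single zero is real. If $1+K\chi(0)=0$, apply this to a slightly smaller $K$, for which a nonreal zero would persist.

(ii) \emph{If $KG>1$ on $[E_1,E_2]\subset(0,\infty)$ and $\rho(E_1)\rho(E_2)<0$, there is an oscillatory instability for some $J\in(-K,0)$.} Indeed, shift the corresponding segment of the imaginary axis slightly to the right. On it $\re\chi<-1/K$, and $\im\chi$ has a zero.

For the lower bounds it remains to bound $G$ at balance points, uniformly in $p$ and $m$. At such a point,
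\begin{equation}\label{eq:d}
d\ge|m|\qquad\text{and}\qquad E\le2d .
\end{equation}
This is clear for $m<0$. For $m\ge0$, \eqref{eq:balance} gives $g(d)<g(m)$, and $d>-m$ then forces $d>m$.

\medskip
\emph{Step 3: At a balance point, $G_s\le C\sqrt\eps$.}
Since $\br\xi^2g(\xi)$ is bounded, \eqref{eq:P1} gives, for every $E$,
\begin{equation}\label{eq:Gs}
G_s\le\int f(-b^2)\,dp\le C\eps\br{m_-}^{3/2}.
\end{equation}
This settles the case $m\ge-1$. If $m<-1$, then $f(-b^2)\ge f(E)$ for $b\le1$. So \eqref{eq:balance} implies
\[
\int_1^\infty\frac{bf(-b^2)}{b^2+E}\,dp\le f(E)\int_1^\infty\frac{dp}b\le Cg(m).
\]
The range $1\le b^2\le2|m|$ therefore contributes at most $C|m|^{1/2}g(m)\le C|m|^{-3/2}$ to $G_s$. The other values of $b$ contribute at most $C\eps$, by \eqref{eq:P1}. Together with \eqref{eq:Gs},
\[
G_s\le C\eps+C\min\big(\eps|m|^{3/2},|m|^{-3/2}\big)\le C\sqrt\eps .
\]

\medskip
\emph{Step 4: At a balance point with $E\le1$, $G_f\le C\sqrt\eps$.}
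The range $\eta>3E/2$ contributes negatively to $G_f$. The range $[0,E/2]$ contributes at most the supremum of $af$ there. The principal value over $[E/2,3E/2]$ is at most $E\sup|(af)'|$. By \eqref{eq:P3},
\[
G_f\le C(\eps+\sqrt E)\,\sup_{[0,2]}\,(f+|f'|).
\]
Now $b\sqrt E/(b^2+E)\le1/2$. So \eqref{eq:balance}, \eqref{eq:P2} and \eqref{eq:Gs} give $\sqrt Ef(E)\le C\eps\br m^{3/2}$. Also $\sqrt Ef(E)\le g(m)$ by \eqref{eq:d}. The geometric mean of these two bounds is
\[
\sqrt Ef(E)\le C\sqrt\eps\,\big(\br m^{3/2}g(m)\big)^{1/2}.
\]
The ratio $\sup_{[0,2]}(f+|f'|)/f(E)$ is at most $C$ for Student densities and at most $Ce^{3|m|}$ for the Gaussian. The claim follows in both cases.

\medskip
\emph{Step 5: Estimates for $E\ge1$.}
Assume $E\ge1$ and \eqref{eq:d}. Since $d\le(b^2+E)\big(1+(b^2+m)_-\big)$, \eqref{eq:P1} gives
\begin{equation}\label{eq:S}
S(E)\le\frac{C\eps}d\,\sup_b\,(1+b)^4\big(1+(b^2+m)_-\big)g(b^2+m)\le\frac{C\eps}d\,\br m^2g(m_+).
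\end{equation}
For $m\ge0$, the last step uses $\sup_{\xi\ge m}\br\xi^2g(\xi)\le C\br m^2g(m)$. For $m<0$, treat $b^2\le2|m|$ and $b^2>2|m|$ separately. At a balance point, \eqref{eq:P2} and \eqref{eq:S} yield
\begin{equation}\label{eq:key}
g(d)\le C\eps\,\Big(\eps+\frac1d\Big)\br m^2g(m_+).
\end{equation}
The following estimates of $G_f$ do not need $E$ to be a balance point.

For the Gaussian, $E-\eta=d\,(1+O(d^{-1/2}))$ on $|\eta-m|\le\sqrt d$. The integral of $af$ outside this set is $O(e^{-d/4})$. So is the principal value over $|\eta-E|\le1/2$, by \eqref{eq:P3}. Hence, uniformly as $d\to\infty$,
\begin{equation}\label{eq:gauss}
G_f=\frac{1+o(1)}{2d}\int_0^\infty af\,d\eta+O(e^{-d/4}),\qquad \int_0^\infty af\,d\eta\le\sqrt{m_+}+C .
\end{equation}

For a Student density, put $\ell=\min(E,d)/2$. On $|\eta-E|\le\ell$ one has $\ell\,|(af)'|\le C\sqrt E\,d^{-\alpha}$, so this range contributes $O(d^{1/2-\alpha})$. The range $\eta>E+\ell$ contributes negatively, and by $O(d^{1/2-\alpha})$ if $m\ge0$. Thus
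\begin{equation}\label{eq:student}
G_f\le\frac12\int_0^{E-\ell}\frac{af}{E-\eta}\,d\eta+O(d^{1/2-\alpha}),\quad\text{with equality if }m\ge0 .
\end{equation}
If $m\ge0$, then $\ell=d/2$ and $\int af\le C\br m^{1/2}$. If $m<0$, then $\ell=E/2$ and $\int_0^Eaf\le C\br m^{-\alpha}\min(\br m,E)^{3/2}$. Therefore
\begin{equation}\label{eq:M}
G_f\le\frac{CM}d,\qquad M=\begin{cases}\br m^{1/2},&m\ge0,\\ \br m^{3/2-\alpha},&m<0.\end{cases}
\end{equation}

\medskip
\emph{Step 6: The lower bounds.}
By Steps 2--4 it suffices to bound $G_f$ at balance points with $E\ge1$.

For the Gaussian, \eqref{eq:key} and $|m|\le d$ give $d^2\ge(1-o(1))(2\Lambda+m_+^2)$. By \eqref{eq:gauss},
\[
G_f\le\frac{1+o(1)}2\sqrt{\frac{m_+}{2\Lambda+m_+^2}}+O(\Lambda^{-1/2})\le(1+o(1))\,(128\Lambda)^{-1/4},
\]
since the square root is largest at $m_+=\sqrt{2\Lambda}$.

For a Student density, let $\beta=\max(2,\alpha-1)$. If $d\ge1/\eps$, then $M/d\le Cd^{-1/2}\le C\eps^{1/\beta}$. Otherwise \eqref{eq:key} gives $d^{1-\alpha}\le C\eps\br m^2g(m_+)$. As $d\ge c\br m$ and $\beta\ge\alpha-1$,
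\[
(M/d)^\beta\le C\eps\,M^\beta\br m^{\alpha+1-\beta}g(m_+).
\]
The total power of $\br m$ is $1-\beta/2$ for $m\ge0$. For $m<0$ it is $\alpha+1-\beta(\alpha-\frac12)\le2-\alpha$. Neither is positive, so $G_f\le C\eps^{1/\beta}$.

Fact (i) now gives the lower bounds in (a) and (b).

\medskip
\emph{Step 7: The matching examples.}
In each case I check the hypotheses of (ii). The examples have $m\ge0$, so $0\le G_s\le C\eps$ by \eqref{eq:Gs}. For the RP pulse,
\[
q(\eta)=\frac{L(1+L)}{(L+\sqrt\eta)^2},\qquad p'(b)=\frac{2L^2(1+L)\,b}{(L^2+b^2)^2}\le C\eps b .
\]
As $\eps\to0$, $q\to1$ uniformly for $\eta=o(\eps^{-2})$, and $p'(b)\sim2\eps b$ uniformly for bounded $b$.

\emph{Gaussian density, RP pulse.} Take $m=\sqrt{2\Lambda}$, fix $\delta\in(0,1/4)$, and let $d$ range over $2\sqrt\Lambda\,[1-\delta,1+\delta]$. Then $S(E)=\eps^{2+o(1)}$. The upper bound is \eqref{eq:S}, and the lower bound comes from $b^2\le1/m$, where $g(b^2+m)\ge cg(m)$. At the two ends, $g(d)\asymp\eps^{2(1\mp\delta)^2}$, so $\rho$ has opposite signs there. By \eqref{eq:gauss}, on the whole interval
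\[
G=(1+o(1))\frac{\sqrt m}{2d}\ge\frac{1-o(1)}{1+\delta}\,(128\Lambda)^{-1/4}.
\]
Since $\delta$ is arbitrary, this completes (b).

\emph{Student density with $\alpha>2$, RP pulse.} Take $m=0$. As $E\to\infty$ and $\eps\to0$, dominated convergence and \eqref{eq:student} give
\begin{equation}\label{eq:stud2}
S(E)\sim\frac{2\eps}E\int_0^\infty b^2g(b^2)\,db,\qquad
G_f(E)\sim\frac1{2E}\int_0^\infty\sqrt\eta\,g(\eta)\,d\eta .
\end{equation}
As $g(E)\asymp E^{-\alpha}$, the function $\rho$ is positive at $E_1=c\eps^{-1/(\alpha-1)}$ and negative at $E_2=C\eps^{-1/(\alpha-1)}$, for suitable $c$ and $C$. In between, $G\asymp\eps^{1/(\alpha-1)}$. This completes (a) for $\alpha\ge3$.

\emph{Student density with $2\le\alpha<3$.} Let $b_0=\eps^{-1/2}$, and take any pulse with $dp$ supported in $[b_0,2b_0]$. Its spread is at most $2/(3b_0^2)<\eps$. Put $m=b_0^2$. By \eqref{eq:rho}, $\rho$ is positive at $d=m$ and negative at $d=6m$. By \eqref{eq:P2}, $a\ge cb_0$ on $|\eta-m|\le1$. So \eqref{eq:student} gives $G\ge c/b_0-Cb_0^{1-2\alpha}\ge c'\sqrt\eps$ for $m\le d\le6m$. This completes (a).

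\medskip
\emph{Step 8: The uniform density.}
Take $m=0$ and any RP pulse. The measure $dp$ charges both $b<1$ and $b>1$. By \eqref{eq:rho}, $\rho$ is smooth on either side of $\eta=1$, with one-sided limits $\rho_->0>\rho_+$. Near $\zeta=-\lambda^2/4=1$,
\[
\re\chi=(\rho_--\rho_+)\log|\zeta-1|+O(1).
\]
On each small half-circle about $1$ in $\im\zeta>0$, the limits of $\im\chi$ at the two ends have opposite signs. So $\chi$ is real at some point of it. These real values tend to $-\infty$ as the radius shrinks, and $J=1/\chi$ tends to zero from below. This proves (c). \qed

\section{Proof of Theorem~\ref{thm:hopf}}\label{app:hopf}

\emph{Step 1: A nonresonant balance point.}
Use the first two examples of Step~7 above. The function $\rho$ is real-analytic on $E>0$. It therefore changes sign at an isolated zero $E_*$ in the interval found there. Put $\Omega_*=2\sqrt{E_*}$ and $K_*=1/G(E_*)$.

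For integers $k\ge2$ one has $k^2E_*-m\ge4(E_*-m)$. Also $G_s\le C\eps=o(G(E_*))$. So \eqref{eq:gauss} and \eqref{eq:stud2} give $G(k^2E_*)\le\frac12G(E_*)$ for all $k\ge2$, once $\eps$ is small. Among positive integers $k$, the number $1+K_*\chi(ik\Omega_*)$ thus vanishes only for $k=1$. From now on $\eps$ is fixed.

\medskip
\emph{Step 2: The response to a periodic input.}
Let $u$ be real, continuous and $2\pi$-periodic, and consider $\dot z=z^2+\eta+u(\Omega t)$. For $\im\eta>0$, \eqref{eq:weyl} shows that the period map sends the closed upper half-plane into its interior. So there is a unique periodic solution $z_u(t,\eta)$ in the upper half-plane, and it is holomorphic in $\eta$. By Fatou's theorem it has boundary values for almost every real $\eta$, and these are again periodic solutions.

For the RP pulse, $\cP=\re F$ with $F(z)=(1+L)z/(z+iL)$. This function and its derivatives are bounded on the upper half-plane. The resulting pulse activity is
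\[
Q[u]=\re\int_{\mathbb R}F(z_u)f\,d\eta=\re\int_\Gamma F(z_u)f\,d\eta,\qquad
\Gamma=\big\{m+\xi+\tfrac i2(1+|\xi|):\xi\in\mathbb R\big\}.
\]
The contour can be moved because $f$ is holomorphic and $O(|\eta|^{-2})$ between $\mathbb R$ and $\Gamma$.

On $\Gamma$, the unperturbed solution $z_0=i\sqrt\eta$ satisfies $\min(-\re z_0,\im z_0)\ge c(1+|z_0|)$ for some $c>0$. In the rescaled time $\tau=\Omega t$, the difference $W=z_u-z_0$ solves
\[
W(\tau)=\frac1\Omega\int_0^\infty e^{2z_0s/\Omega}\,(u+W^2)(\tau-s)\,ds .
\]
The kernel is bounded in $L^1$ and continuous in $\Omega$, uniformly on $\Gamma$. For small $u$, the contraction principle gives a uniformly small solution. It keeps $z$ in the upper half-plane and hence is the solution above.

So $Q$ is a smooth map near $0$ in $C(\mathbb S^1)$, with derivatives continuous in $\Omega$. Its derivative at $0$ is convolution with an integrable kernel and is therefore compact. The Laplace transform of this kernel, in the original time, equals $\chi$ for $\re\lambda>0$, as one sees by moving the contour back. By continuity, the derivative multiplies $e^{ik\tau}$ by $\chi(ik\Omega)$.

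\medskip
\emph{Step 3: Self-consistency.}
Let $\overline Q$ denote the time average of $Q[u]$. I solve
\[
u+K\big(Q[u]-\overline Q\big)=0
\]
for $u=A\cos\tau+u_\perp$, where $u_\perp$ has no Fourier modes $0$ and $\pm1$. By Step 1 and the Fredholm alternative, the linearization at $(K_*,\Omega_*)$ is invertible on such functions $u_\perp$. The implicit function theorem solves the equations for the modes $|k|\ge2$ and gives $u_\perp=O(A^2)$. The first Fourier mode leaves
\[
1+K\chi(i\Omega)+O(A)=0,
\]
where the error term is continuous in $(K,\Omega)$.

Choose a small interval about $K_*$, and then a sufficiently small interval about $\Omega_*$. On the resulting rectangle, the real part of $1+K\chi(i\Omega)$ has opposite signs on the two sides where $K$ is constant. The imaginary part has opposite signs on the other two sides. The Poincar\'e--Miranda theorem gives a solution for every small $A>0$.

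With $I_0=m+K\overline Q$ and $J=-K$, one has $I_0+JQ[u]=m+u$. So $z_u$ solves \eqref{eq:mf}, and $P=Q[u]$ is nonconstant. Since $K$ is as close to $K_*$ as desired, the bounds on $G$ in Step~7 of Appendix~\ref{app:tails} prove (a).

\medskip
\emph{Step 4: Weak heterogeneity.}
Substitute $v=\sqrt\sigma\,\tilde v$ and $t=\tilde t/\sqrt\sigma$. This restores the density $g$ and gives an RP pulse with $\tilde L=L/\sqrt\sigma$. The new coupling satisfies $\tilde J(1+\tilde L)=J(1+L)/\sigma$. For fixed $L$, the new spread is of order $\sqrt\sigma$, and $|J|=O(\sqrt\sigma\,|\tilde J|)$. By (a), one can take
\[
|J|=O\big(\sqrt\sigma\,\log^{1/4}(1/\sigma)\big)\quad\text{(Gaussian)},\qquad
|J|=O\big(\sigma^{(\alpha-2)/(2\alpha-2)}\big)\quad\text{(Student)}.
\]
Both tend to zero, which proves (b). \qed

\end{document}
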